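# Augmenting hypergraphs of fixed rank with graph edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Szigeti, extended by Bernáth and Király, solves the local edge-connectivity augmentation problem of hypergraphs when the new hyperedges may have any size. If only graph edges may be added, the problem is NP-complete. We prove that it can be solved exactly in polynomial time for every fixed rank of the initial hypergraph, with arbitrary requirements given in unary. The main step is a polynomial algorithm, for fixed rank, that decides whether the graph edges at a special node can be split off completely, provided that no component of the remaining hypergraph receives exactly one of them. The degrees of the polynomials depend on the rank.

## 1 Introduction

This paper concerns the problem of adding as few graph edges as possible to a hypergraph so as to meet given local edge-connectivity requirements.

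The *rank* of a hypergraph $H=(V,\mathcal E)$ is the largest size of a hyperedge. A hyperedge *enters* $X\subseteq V$ if it meets both $X$ and $V-X$. The set of such hyperedges is $\delta_H(X)$, and $d_H(X)=|\delta_H(X)|$. The maximum number of hyperedge-disjoint paths between $a$ and $b$ is $\lambda_H(a,b)$. For a symmetric requirement $r:V\times V\to\mathbb Z_+$ put
$$R(X)=\max\{r(a,b):a\in X,\ b\notin X\},\qquad R(\emptyset)=R(V)=0.$$
If $(a,b)$ attains the maximum, we call $a$ a *witness* of $X$ and $b$ its *mate*. By Menger's theorem, $\lambda_H\ge r$ is equivalent to $d_H\ge R$. We have $R(X\cup Y)\le\max\{R(X),R(Y)\}$. Moreover, $R$ is *skew-supermodular* [7]: any two sets satisfy at least one of
$$R(X)+R(Y)\le R(X\cap Y)+R(X\cup Y),\tag{$\cap\cup$}$$
$$R(X)+R(Y)\le R(X-Y)+R(Y-X).\tag{$-$}$$

**Theorem 1.1.** *Fix $\rho$. Given a hypergraph $H$ of rank at most $\rho$ and a requirement $r$, a graph $G$ with the minimum number of edges such that $\lambda_{H+G}\ge r$ can be found in time polynomial in the size of $H$ and in $\max r$. Parallel edges are allowed in $G$.*

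Frank [7] solved the problem for graphs, using Mader's splitting-off theorem [10]. Rank three is covered by the work of Jordán and Szigeti [9]. For arbitrary rank, the case of uniform requirements is due to Bang-Jensen and Jackson [1], and was extended by Benczúr and Frank [2]. The general problem is NP-complete, as shown by Cosh, Jackson and Z. Király [6], and Nutov [11] gave a $3/2$-approximation.

Szigeti [12] showed that the difficulty disappears if one adds hyperedges of minimum total size. Bernáth and T. Király [4] proved that these can be taken nearly uniform. They also gave a theorem on merging hyperedges, which underlies the hypergraph splitting-off of [3] and which we use below. In [5] they showed that one large hyperedge suffices. Replacing it by a tree solves our problem with an additive error of about $\rho/2$. The question of an exact algorithm for fixed rank comes, to our recollection, from the Egres Open problem collection. We know of no earlier answer for any rank above three.

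Section 2 solves the degree-specified problem for connected hypergraphs. Its core is a description of the instances that have no solution (Theorem 2.13). Section 3 treats disconnected hypergraphs and deduces Theorem 1.1. Our exponents grow very fast with $\rho$, and we do not obtain fixed-parameter tractability.

## 2 Results

An *instance* $I=(H,r,S)$ consists of $H$, $r$ and a finite set $S$ of *stubs*, each placed at a node, such that $d_H(X)+|S\cap X|\ge R(X)$ for all $X$. The stubs are the edges going to the special node of the splitting-off method.

A *splitting* $G$ is a set of disjoint pairs of stubs, regarded as edges (possibly loops). The unpaired stubs are *free*, and their set is $T$. With $d=d_{H+G}$, put
$$p_G(X)=R(X)-d(X),\qquad h_G(X)=|T\cap X|-p_G(X).$$
We omit the subscript when $G$ is clear. The *surplus* $h_G(X)$ equals $h_\emptyset(X)$ minus twice the number of edges of $G$ inside $X$. A set is *tight* if $h=0$ and *dangerous* if $h\le1$.

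The splitting is *admissible* if $h\ge0$, which can be tested by minimum cut computations. It then defines an instance $I/G=(H+G,r,T)$. A *solution* is an admissible splitting without free stubs.

**Theorem 2.1.** *For fixed $\rho$, and $H$ connected of rank at most $\rho$, one can find a solution or decide that none exists in time polynomial in the size of $H$ and in $|S|$.*

In contrast to graphs, large connected instances may be unsolvable. Take the hyperedges $\{u_1,u_2,u_3,z_j\}$, $j=1,\dots,n$, with $n$ odd. Put one stub at each node, and require $n+1$ paths between any two of $u_1,u_2,u_3$. The new edges would have to connect these three nodes, which a matching cannot do. Theorem 2.13 shows that a few nodes with many small pieces attached to them are typical of unsolvable instances.

Fix $\rho\ge4$. A quantity is *bounded* if it is at most a function of $\rho$ and of constants already chosen. *Many* means more than a sufficiently large such bound.

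The *colours* of a node set $Z$ are the hyperedges of $H$ entering it. A set *dominates* $Z$ if it meets all colours of $Z$. Two sets are *comparable* if one dominates the other. In a connected hypergraph of rank at most $\rho$, each member of a family of disjoint sets is dominated by fewer than $\rho$ others. Also, among many such sets we can select many so that each has a *private* colour, meeting no other selected set. Indeed, fixing one colour for each set gives a conflict digraph of bounded out-degree.

### 2.1 Tight sets and shortcuts

We use three tools throughout.

**Uncrossing.** According as $R$ satisfies $(\cap\cup)$ or $(-)$,
$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)+\alpha,\tag{1}$$
$$h(X)+h(Y)\ge h(X-Y)+h(Y-X)+2|T\cap X\cap Y|+\beta.\tag{2}$$
The *losses* $\alpha,\beta$ are nonnegative. A hyperedge entering both $X$ and $Y$ adds one to the loss for each of the two new sets that it does not enter.

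**Restriction.** Let $K$ be a set of hyperedges, none contained in $X$. Let $C$ be a union of components of $H+G-K$ containing a witness of $X$. Then $\delta(X\cap C)\subseteq\delta(X)$, and
$$p(X\cap C)\ge p(X)+|\delta(X)-\delta(X\cap C)|.$$
Equivalently,
$$h(X)\ge h(X\cap C)+|\delta(X)-\delta(X\cap C)|+|T\cap(X-C)|.\tag{3}$$
Every other component meeting $X$ contributes to (3), unless it lies inside $X$ and has no free stub. In particular, a tight set can be restricted to one component without changing its entering hyperedges or its free stubs.

**Payment.** If the witness lies in the component $D$, then $R(X)\le d(X\cap D)+|T\cap X\cap D|$. So, after pairing the free stubs, $X$ is covered if each stub of $T\cap X\cap D$ is *paid for* by its own additional hyperedge entering $X$. A stub is paid for if it is joined to a stub outside $X$. It is also paid for if it is joined to a component $D'$ meeting some $f\in K$ that misses $D$: the new edge, a hyperedge inside $D'$, or $f$ enters $X$. Different stubs must use different $D'$ and $f$.

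A set $P$ of stubs is *independent* if $|P\cap X|\le h_\emptyset(X)+1$ for all $X$. A set of stubs is *$c$-thin* if all but $c$ of them are covered by $c$ sets with $h_\emptyset\le c$. It is *thin* if this holds with $c$ bounded. Parts (i) and (ii) below are known; see [5, 8].

**Lemma 2.2.** *Let $G$ be admissible.*

(i) *Contracting a set $B$ with $h_\emptyset(B)=0$ does not change which splittings are admissible.*

(ii) *If $\max p_G\ge2$, there are at least two minimal maximizers of $p_G$, and they are pairwise disjoint. Pairing free stubs from two of them is admissible.*

(iii) *If the single edge $ab$ is admissible, it can be added to $G$ after undoing at most four edges.*

(iv) *If an independent set of bounded size cannot be extended by $N$ stubs of $A$, where $N$ is bounded, then $A$ is thin.*

*Proof.* (i) A splitting admissible after the contraction has no edge inside $B$. Now uncross any set with $B$.

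(ii) The first assertion follows by symmetry and uncrossing. Let $Y,Z$ be minimal maximizers, and let a dangerous set $X$ contain free stubs $y\in Y$ and $z\in Z$. Then $(-)$ fails for $X,Y$, since $p(Y-X)<p(Y)$ and $p(X-Y)\le|T\cap X|-1\le p(X)$. From $(\cap\cup)$ we get that $X\cup Y$ is a maximizer and $T\cap(X-Y)=\{z\}$. This maximizer meets $Z$, so it contains $Z$. Then $Z$ has only one free stub, a contradiction.

(iii) Undo the edges at $a$ and $b$. The tight sets containing both stubs are closed under intersection. The smallest one, if any, contains an edge of $G$, which we undo. Now the dangerous sets containing both stubs are closed under intersection, and we repeat the step.

(iv) Let $P$ be a maximal extension. Each stub of $A-P$ lies in a set $X$ with $|P\cap X|=h_\emptyset(X)+1$. For two such sets with the same trace on $P$, (2) is impossible, so their union is again such a set. Hence $2^{|P|}$ sets suffice. □

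**Lemma 2.3.** *Let $G$ be a solution, $u$ a node, and $Z_1,\dots,Z_L$ disjoint connected sets avoiding $u$. Suppose that edges $g_0,\dots,g_L$ of $G$ link them into a chain, with $g_{i-1}$ and $g_i$ entering $Z_i$. Suppose also that each $Z_i$ is entered by further hyperedges, all of which contain $u$ and have size at most $\rho$. If $L$ is large, then for some $i\le j$ we obtain a solution by re-pairing $g_{i-1}$ and $g_j$ so that $Z_i,\dots,Z_j$ close into a cycle.*

*Proof.* The further hyperedges serve as the colours in this proof. Say that $Z_l$ *covers* an interval of the chain if it dominates all but at most $\rho$ of its members.

There are seven consecutive long intervals $A_0,\dots,A_6$, none covered by a member of any of them. Otherwise, pass repeatedly to a half of a covered interval that avoids the covering member. After $\rho+1$ steps some member is dominated by $\rho+1$ others, which is impossible.

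Let $M=A_1\cup\dots\cup A_5$. We try to close $A_1$, $A_3$ or $A_5$. By symmetry we only consider sets $Y$ avoiding $u$. For $Z_l\subseteq M$ we have
$$d(Y)\ge d_{H+G}(Y\cap Z_l),\tag{4}$$
where the left side is taken either before or after one of these changes. Indeed, from the two stubs linking $Z_l$ to its neighbours there are disjoint routes to two distinct colours missing $Z_l$. These colours are found on the new cycle if $Z_l$ lies on it, and in $A_0$ and $A_6$ otherwise. Considering the mate of a witness of $Y-M$, we deduce from (4) that $d_{H+G}(Y)\ge R(Y-M)$.

Suppose that closing $A_i$ violates $Y_i$, for $i=1,3,5$. By (4) its witness is outside $M$, so we may assume that $Y_i\cap A_i=\emptyset$. Then $Y_i$ contains the two stubs next to $A_i$. With $X_i=Y_i-M$ and $d=d_{H+G}$, we have $d(Y_i)\le R(X_i)+1$.

Fix a path through $M$ along the chain, starting and ending at the stubs just outside $M$. Deleting $M$ from a set saves all hyperedges of this path that enter the set, and costs one for each end of the path in the set. Since $d(X_i)\ge R(X_i)$, the set $Y_i$ contains both ends and all chain stubs of $M-A_i$.

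Thus $h(X_i)\le1$, and the two end edges would cause a loss of four in (2). So $(\cap\cup)$ holds for $X_1,X_3$, and also for $X_1\cap X_3,X_5$. Submodularity of $d$ and the bound $d(Y)\ge R(Y-M)$ now give
$$d(Y_1\cap Y_3\cap Y_5)\le R(X_1\cap X_3\cap X_5)+3.$$
The path enters $Y_1\cap Y_3\cap Y_5$ at least six times, so deleting $M$ saves at least four. This is a contradiction. □

### 2.2 Stuck splittings

An admissible splitting is *stuck* if $|T|\ge4$ and no further pair can be added. By Lemma 2.2(ii) we then have $p\le1$, that is, $h(X)\ge|T\cap X|-1$. The next lemma refines the description of the stuck case in [5]. The choice of $w$ follows Frank's proof [8] of Mader's theorem.

**Lemma 2.4.** *If $G$ is stuck, there are $w\in T$ and a set $W$, connected in $H+G$, with $W\cap T=\{w\}$, such that $K=\delta_{H+G}(W)$ has the following properties.*

(i) *Each $v\in T-w$ lies in a tight set entered by all members of $K$.*

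(ii) *No dangerous set contains a member of $K$.*

*Proof.* Put $\varphi(X)=d(X)+|T\cap X|$. First raise each $r(a,b)$ to the minimum of $\varphi$ over the sets separating $a$ and $b$. The splitting remains stuck.

Tight sets with different free stubs have tight differences. So we can choose disjoint tight sets $B_v\ni v$ with maximal union, putting $B_v=\emptyset$ if $v$ lies in no tight set. Choose $w$ with $B_w=\emptyset$ if possible, and otherwise with $\varphi(B_w)$ minimum.

In the latter case let $a_v$ be a witness of $B_v$. We claim that $r(a_v,a_w)\ge R(B_w)$. Let $Y$ be a minimum cut between these two nodes. By submodularity we may add $B_x$ to $Y$ whenever $a_x\in Y$, and by posimodularity we may delete it otherwise. As $Y$ is tight, it has only one free stub. Maximality gives $Y=B_v$ or $Y=B_w$, proving the claim.

For $v\ne w$ take a dangerous set $X_v\ni v,w$. By uncrossing we may assume that it contains $B_v\cup B_w$ and avoids the other $B_x$. Then (2) holds for $X_v,X_{v'}$. Indeed, if (1) holds, their intersection is tight, hence equal to $B_w$. The claim then gives $R(X_v-B_w)\ge R(X_v)$, and likewise for $v'$, so $(-)$ holds as well.

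It follows that $X_v-X_{v'}=B_v$, with no loss. Hence $X_v=W_0\cup B_v$ for a common set $W_0$. A hyperedge meeting both $W_0$ and $V-(X_v\cup X_{v'})$ enters $B_v$ and $B_{v'}$. Applying this twice, and using $|T|\ge4$, we see that every hyperedge entering $W_0$ enters all $B_v$ with $v\neq w$. Let $W$ be the component of $w$ in $H+G-\delta(W_0)$.

To prove (ii), let $X$ contain $f\in K$. Uncross $X$ successively with three of the sets $B_v$, $v\ne w$, adding $a$ of them and deleting $s=3-a$. Every deletion after the first has a loss caused by $f$. So the final set $X'$ satisfies
$$h(X)\ge h(X')+\max\{s-1,0\},\qquad h(X')\ge\max\{a-1,0\}.\tag{5}$$
If $a,s\ge1$, then $X'$ contains no member of $K$ and meets $W$, so (3) improves the second bound to $h(X')\ge a$. Thus $h(X)\ge2$ in every case. This proves (ii) for the raised requirement, and hence for the original one.

It remains to obtain (i) for the original requirement. Apply (3) to a dangerous set $D\ni v,w$. If its witness is outside $W$, then $W\subseteq D$, and $D-W$ is the desired tight set. Otherwise $v$ is the only free stub in its component $W_v$ of $H+G-K$, and $W_v\subseteq D$. Restricting $B_v$ shows that $\delta(W_v)=K$. So in this case $D\cap W$ is a tight set containing $w$ and entered by all of $K$.

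Therefore, if (i) fails for some $v$, we may replace $w,W$ by $v,W_v$. For this choice the second case cannot occur. □

For each stuck splitting we fix such $w$, $W$ and $K$, and call $w$ the *token*. A hyperedge is *central* if, for all free stubs $v$ but at most one, it enters a tight set containing $v$. Let $\mathcal K\supseteq K$ be the set of central hyperedges.

The components of $H+G-\mathcal K$ are the *regions*, and those of $H-\mathcal K$ are the *pieces*. A region is *closed* if it has no free stub, and *outer* if it has none except possibly $w$.

**Lemma 2.5.** *No tight set contains a central hyperedge. There are disjoint tight sets $B_v\ni v$ ($v\in T-w$), each inside one region and entered by all of $\mathcal K$. The set $W$ is a region. A central hyperedge that enters a tight set containing $w$ belongs to $K$.*

*Proof.* Taking differences makes tight sets with different free stubs disjoint, and keeps their common entering hyperedges. So the first assertion follows from (5).

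By restriction, a hyperedge entering a tight set that contains $w$ meets $W$, while tight sets containing other free stubs avoid $W$. This gives the last assertion. By Lemma 2.4(i), it follows that every central hyperedge enters a tight set containing $v$, for each $v\ne w$. Take the union of these sets for each $v$, make the unions disjoint, and restrict them. They avoid $W$, so $W$ contains no central hyperedge. □

We call the sets $B_v$ *blocks*. If $K$ contains a hyperedge of size at most $\rho$, then $|T|\le\rho$.

**Lemma 2.6.** *Let $G$ be stuck, and suppose that no larger admissible splitting contains all but at most two edges of $G$. Then some component of $H-K$ has exactly one stub.*

*Proof.* Otherwise every component of $H+G-K$ with one free stub contains an edge of $G$ that is not a bridge of it. Let $xy$ be such an edge in $W$.

Suppose that two free stubs $v,v'$ share a component. Replace $xy$ by $vx$ and $v'y$. A violated set is dangerous for $G$. Up to symmetry it contains all four stubs, or it contains $v,x$ but not $y$. In both cases (3) gives surplus at least two, wherever the witness lies. So $G$ can be enlarged.

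Hence all free stubs lie in different components. Take a second one, $W'\ni w'$, with a non-bridge $x'y'$. Replace $xy,x'y'$ by $xx',yy'$. The result $G'$ is admissible, since a set that loses surplus is entered by at least two hyperedges inside each of $W$ and $W'$. By assumption $G'$ is stuck.

Let $v,v'$ be two further free stubs. Take a set $X\ni w,v$ that is dangerous for $G'$ and avoids $B_{v'}$. By (3), its witness lies in $W\cup W'$, and $X'=X\cap(W\cup W')$ is tight and entered by all of $K$. So $R(X')=|K|+c+1$, where $c\ge1$ counts the other entering hyperedges.

Since $R(X')>|K|+1$, a witness of $X'$ and its mate both lie in $W$ or both in $W'$. In $H+G$, the two parts into which $X'$ divides that component are joined by at most $c$ hyperedges outside $K$. The part without a free stub violates the admissibility of $G$. □

**Lemma 2.7.** *Let $G$ be stuck. Undo a set $F$ of edges, and re-pair their ends and $w$ admissibly, leaving one end $y$ free. Suppose that all edges of $F$ lie inside one block, or that none lies inside a block. Then the members of $\mathcal K$ are central in every stuck extension of the result.*

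*Proof.* In the second case all blocks remain tight. In the first, let $F$ lie inside $B_v$. By uncrossing there is a dangerous set $D\supseteq B_v$ that contains $w$ and is entered by all of $\mathcal K$. It remains dangerous, and the other blocks remain tight. So we are done unless both $v$ and $y$ stay free.

If one of these two is the new token, then (3) turns $D$ into a tight set containing one of them, with the same entering hyperedges. Otherwise each $f\in\mathcal K$ enters a tight set containing the new token, and one containing a fourth free stub. As in Lemma 2.5, $f$ then belongs to the new set $K$. □

Let $ab\in G$ lie outside $W$. The *swap at $a$* replaces $ab$ by $wa$. The *side* of $a$ is its component in $H+G-\mathcal K-ab$. The side is *pendant* if it contains neither $b$ nor a free stub.

An *$F$-anchor* of $a$ is a tight set that contains $a$, does not contain $b$, and is entered by all hyperedges in $F$. By restriction in $G-ab$, an anchor can be taken inside the side of $a$.

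**Lemma 2.8.** (i) *Suppose that the swap at $a$ is not admissible. Then either $a$ has a $K$-anchor, or its side is pendant and all colours of that side enter a tight set containing $w$.*

(ii) *Suppose that the swap gives a stuck splitting. If $b$ is the new token, then $\mathcal K$ is unchanged. If the side of $b$ contains a free stub, then $b$ has a $\mathcal K$-anchor.*

(iii) *Suppose that the side $P$ of $a$ is pendant and misses a hyperedge $e$. Then no $\{e\}$-anchor of $b$ dominates $P$.*

*Proof.* (i) Some set $D\ni w,a$ is dangerous for $G-ab$, and $b\notin D$. Apply (3). If the witness is outside $W$, then $D-W$ is a $K$-anchor.

Otherwise $D\cap W$ is tight, and $D-W$ is a union of components of $H+G-ab-K$ whose only free stub is $a$. So the side of $a$ is pendant and lies in $D$. Restricting a block that does not contain the edge $ab$ shows that every central hyperedge meets a component outside $D$. Hence the colours of the side enter $D$, and therefore $D\cap W$.

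(ii) For the first statement, apply Lemma 2.7 to the swap and to its reverse. In the second, $b$ therefore cannot be the token. So it lies in a set $B$, tight for the new splitting and entered by all of $\mathcal K$.

If $B$ contained both $w$ and $a$, it would be tight for $G$. By (3) it would then contain the whole region of $b$, and hence a second free stub, which is impossible. So $B$ is tight for $G-ab$, and is an anchor.

(iii) For such an anchor $X$ we would have $\delta(X\cup P)\subseteq\delta(X)-ab$ and $\delta(P-X)\subseteq\delta(X)-e$. This contradicts $R(X)\le\max\{R(X\cup P),R(P-X)\}$. □

**Lemma 2.9.** *Let $G$ be stuck.*

(i) *A set with $h_\emptyset\le c$ contains stubs of at most $2c+2$ closed regions.*

(ii) *Let $Z$ be connected in $H$, with at most two stubs, and let all its colours contain a node $u\notin Z$. Suppose that $Z$ has only one stub, or that it meets an outer region containing a stub. Then $Z$ contains no central hyperedge.*

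*Proof.* (i) At most $c/2$ edges of $G$ lie inside the set. Each of the other $k$ regions in question has an edge entering it. After uncrossing with a block, and possibly complementing, we get a set $Y$ that avoids the block and has $p(Y)\ge-c$. Restriction gives $1\ge-c+k-1$.

(ii) An outer region as in the statement contains $u$ or a stub of $Z$. So one of three blocks avoids $u$ and the stubs of $Z$. Undo the edges at $Z$, and apply (3) to this block and the colours of $Z$. It shows that no hyperedge inside $Z$ enters the block. □

### 2.3 The regions of a hard instance

An instance is *hard* if $H$ is connected of rank at most $\rho$, $|S|$ is even, and there is no solution. The last two free stubs can always be paired. So in a hard instance every maximal admissible splitting is stuck, and has at most $\rho$ free stubs.

We view a region as a connected graph whose vertices are pieces and whose edges belong to $G$. A *leaf* is a piece with exactly one stub, this stub not being free.

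**Lemma 2.10.** *For a stuck splitting of a hard instance, each outer region has boundedly many leaves. Moreover, only boundedly many closed regions contain a piece with three or more stubs.*

*Proof.* Otherwise we construct a solution. Let $t=|T|$, $e\in K$ and $v_1\in T-w$. To *detach* a leaf is to undo its edge. What remains of the region is its *core*.

*Construction A.* Let an outer region $C$ have many leaves. Take pairwise incomparable ones that miss $e$, such that $W$ dominates all or none of them.

- If $C=W$, detach $t-2$ of them. Join $w$ to $v_1$, and the freed core stubs to the rest of $T$.
- If $C$ is closed and they are dominated, detach $t$ of them and join the core stubs to $T$.
- Otherwise detach $t-1$ of them. Join the core stubs to $T-w$, and one leaf to $w$.

In each case, pair the remaining detached leaves with each other.

*Construction B.* Let many closed regions have a vertex of degree at least three. Each has three leaves, or a leaf and a cycle, or two independent cycles. Accordingly we can detach leaves and undo cycle edges so as to obtain a connected core with three or four free stubs.

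Select regions of one type, missing $e$, such that each core and each detached leaf has a colour meeting no other selected region. Keep four selected regions untouched. Join $t-2$ other cores into a path, or $(t-2)/2$ if they have four stubs. Join their $t$ remaining stubs to $T$, and pair the detached leaves across different regions.

*Verification.* Contract the blocks, and consider a set $Y$ avoiding $B_{v_1}$. It contains no central hyperedge. If its witness lies in a detached leaf, or lies in $W$ when $w$ is joined to a leaf, then payment applies. If the witness lies in any other unopened region, then $p\le1$ means that at most one stub of $T\cap Y$ must be paid for. The path from this stub through the cores to $v_1$ does so.

Now let the witness lie in a core $D$. In B, all stubs of $D$ are paid for unless $Y$ contains a block. In that case the private colours of the four untouched regions enter $Y$, and they pay instead.

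In A, all stubs are paid for unless $Y$ contains a block, or contains $W$ in the second case. Then all colours of the detached leaves enter $Y$. Let $Y'$ consist of $Y\cap D$ and the leaves that were attached to it. The new degree of $Y$ is at least $d_{H+G}(Y')+|T\cap Y'|$. This suffices unless the mate lies in a detached leaf $Z$. In that case $R(Y)\le d_H(Z)+1$, and two incomparable leaves supply that many colours. □

**Lemma 2.11.** *Let a hard instance satisfy $p_\emptyset\le1$. Choose an admissible $G$ with $|G|$ maximum and, subject to this, with $|\mathcal K|$ maximum. Then every region has boundedly many leaves and bounded cyclomatic number.*

*Proof.* By Lemma 2.7, the moves below that keep $|G|$ also keep $\mathcal K$. Fix $e\in K$.

Suppose that a non-outer region has many leaves. Take two of them, $Z_1$ and $Z_2$, that miss $e$ and have private colours. Let $a_ib_i$ be their edges, with $a_i\in Z_i$. If $W$ dominates both, then the swap at $b_1$ is admissible by Lemma 2.8(i) and (iii). It makes $a_1$ the token, because $Z_1$ misses $e$. So we may assume that $W$ and $Z_2$ are incomparable. Then the swap at $a_2$ is admissible, and parts (ii) and (iii) of Lemma 2.8 contradict each other.

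Now let a region $C$ have many edges whose joint removal leaves it connected. We may assume that they all lie inside one block, or all outside the blocks. Call a set *deficient* if $p_\emptyset=1$. Two deficient sets uncross into two deficient sets, without loss. A deficient set contains a free stub or is entered by an edge of $G$.

**Claim.** *By re-pairing at most two of these edges we can obtain an admissible $G'$ with two additional free stubs $x,y$, such that $C$ stays connected and*

(∗) *every deficient set entered by $e$ and by no edge of $G'$ meets $T$.*

If one of the edges has no $\{e\}$-anchor at either end, undo it. Otherwise two edges have anchors with the same trace on $e$. An anchor is deficient, has no free stub, and is entered by exactly one edge of $G$. The intersection $X_1$ and the union $X_2$ of our two anchors are again anchors. So we may name the edges $x_1y_1$ and $x_2y_2$, with
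$$x_1\in X_1,\qquad y_1,x_2\in X_2-X_1,\qquad y_2\notin X_2.$$
Here $e$ misses $X_2-X_1$. Replace the two edges by $x_1y_2$.

Suppose that $Y$ violates admissibility or (∗). Then $Y$ is deficient, avoids $T$, and is entered by no other edge of $G$.

If $x_1,y_2\in Y$, then $X_1-Y$ cannot be deficient, so $Y'=Y\cup X_1$ is. This set is dangerous for $G$, so $e$ enters it. As $Y'\cup X_2$ cannot be deficient, $e$ enters $X_2-Y'$, which is impossible.

If $x_1,y_2\notin Y$, then $Y$ violates (∗), so $e$ enters it. Neither $Y-X_2$ nor $Y\cap X_1$ can be deficient. Two uncrossings show that $e$ enters $(Y\cap X_2)-X_1$, which is again impossible. This proves the claim.

Suppose that $C=W$. Take $v,v',v''\in T-w$, and add $vx$ and $v'y$ to $G'$. A violated set $Y$ is deficient, is entered by no edge of $G'$, avoids $w$, and contains $v,x$ or $v',y$. We may assume that it avoids $B_{v''}$. Since it divides $W$, restriction shows that its witness is in $W$. It also shows that $Y$ contains the region of $v$ or of $v'$, and that $Y\cap W$ is deficient and entered by $e$. This contradicts (∗). Thus $G$ was not maximum.

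So $C\ne W$, and we add $wx$ to $G'$. A violated set $Y$ contains $w,x$ but not $y$, and is dangerous for $G$. It divides $C$, so its witness is outside $W$. Then $W\subseteq Y$, and $Y-W$ contradicts (∗). Hence $G'+wx$ is admissible.

If $C$ had a free stub, then $y$ is not the new token. Its block divides $C$, and after deleting $W$ it contradicts (∗) in the same way. So $C$ was closed. But now $C\cup W$ is a region with a free stub and large cyclomatic number, in another extremal splitting. We have just excluded this. □

### 2.4 The structure of hard instances

An instance is *reduced* if every set with $h_\emptyset=0$ has at most one node. This can be achieved by Lemma 2.2(i).

For $\emptyset\ne U\subseteq V$, delete from $H$ the hyperedges containing $U$. A component of the rest is a *small $U$-piece* if it avoids $U$ and has one or two stubs. It is then called a *$U$-leaf* or a *$U$-connector*, respectively. The *kernel* of a family of sets is the intersection of all their colours.

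We need the following merging theorem [4, Theorem 2.2(i)]. *Let $p$ be symmetric and skew-supermodular with $\max p\ge0$. Suppose that every $X$ meets at least $p(X)$ hyperedges of a given hypergraph. Then, by repeatedly replacing two disjoint hyperedges by their union, one can achieve that at least $p(X)$ hyperedges enter every $X$.*

**Proposition 2.12.** *There is $c=c(\rho)$, and for every $N$ there is $N'=N'(N,\rho)$, with the following property. Let $I$ be hard and reduced, and let $G_0$ be admissible. Let $P_1,\dots,P_j$, where $1\le j\le\rho$, be disjoint sets of $N'$ stubs whose union $P$ is independent in $I/G_0$. Then there are a stuck splitting $G$ missing at most $N'$ edges of $G_0$, and a set $U$ with $3\le|U|\le\rho$, such that:*

(i) *Each $P_i$ has $N$ stubs lying in distinct small $U$-pieces. Any selection of at least two of these pieces for each $i$ has kernel $U$.*

(ii) *All but $c$ of the $U$-leaves lie in closed regions of $G$, at most $c$ in each.*

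*Proof.* **Step 1: reducing the deficiency to one.** Regard $P$ as one hyperedge, and the other free stubs as singletons. By independence, the merging theorem applies to $p_{G_0}$. It gives a set of stubs $T^+\supseteq P$ such that the other free stubs form an instance on $H+G_0+T^+$, where $T^+$ is viewed as a hyperedge.

Take a maximal admissible splitting of this instance. At most $\rho$ stubs stay free, since in the stuck case $K$ contains a hyperedge of the connected hypergraph $H$.

Now regard $T^+$ as free stubs again. Then $p\le2$, and there are at most $\rho$ minimal sets with $p=2$. Each application of Lemma 2.2(ii) decreases their number. We reach an admissible $G_1\supseteq G_0$ with $p_{G_1}\le1$, in which all but $2\rho$ stubs of $P$ are free.

**Step 2: creating closed regions.** Take the splitting $G_2$ of Lemma 2.11 for $I/G_1$. We arrange that each $P_i$ meets many closed regions.

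If $P_i$ does not, then many of its stubs lie in one region, and hence on one chain of pieces with two stubs. We may assume that the chain avoids the pieces containing witnesses of the blocks. By restriction, each block then contains the chain or avoids it.

Contract a block avoiding the chain to a node $u$, and turn $T$ into a hyperedge. As $p\le1$, this makes $G_2$ a solution. Group the chain into connected sets, each containing a stub of $P_i$, and apply Lemma 2.3 to many separate subchains. This creates many closed regions meeting $P_i$. The blocks stay tight, so the splitting remains extremal, and regions are only subdivided.

**Step 3: gadgets.** Return to $I$, with $G=G_1+G_2$. By Lemma 2.10, all but boundedly many closed regions are paths or cycles of pieces. For each $i$ select many such regions, each with a *marked* piece containing a stub of $P_i$. Undo the edges at the marked pieces. Each selected region falls into at most three parts, each with one or two free stubs.

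We choose the regions so that every part has a colour meeting no other selected region. For each $i$ we also require that the regions fall apart in the same way, and that the kernels of the individual marked pieces form a sunflower. The latter is possible by the Erdős–Rado sunflower lemma.

For each $i$, group the regions in fours. Join four corresponding parts into two pairs if they have one free stub each, and into a cycle otherwise. This is admissible by payment, again with a block contracted and $T$ as a hyperedge. We call the pairs and cycles of marked pieces *gadgets*. The blocks are still tight, so the colours of the gadgets remain central when we extend to a stuck splitting.

**Step 4: stability.** If at most four successive admissible swaps lead to a splitting that is not stuck, perform them and extend to a stuck splitting. This decreases $|T|$, so it happens at most $\rho$ times. Discard the gadgets affected. By Lemma 2.7 the other gadgets remain closed regions. Let $F\subseteq\mathcal K$ be the set of their colours.

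**Step 5: anchors.** We show that, after at most two more swaps and the loss of one gadget,

(∗∗) *every edge $ab$ of a non-outer region has an $F$-anchor at one end.*

Name the ends so that the side of $b$ has a free stub. Call a token *strong* if it lies in a tight set entered by all of $F$.

Suppose first that the token is strong, and that so is the token after any admissible swap in a non-outer region. Then $F\subseteq K$. Lemma 2.8, applied at $a$, gives an anchor unless the side of $a$ is pendant. In that case, either $b$ has a $K$-anchor or the swap at $b$ is admissible. After this swap, $a$ has a block or is a strong token. Restricting the corresponding tight set to the side of $a$ gives an $F$-anchor.

Otherwise we may assume that the token is not strong. Consider a swap at a stub $x$ of a marked piece $Z$, where $xy$ is an edge of a gadget $C$. By Lemma 2.8(i), it is admissible if

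- (a) some colour of $Z$ enters no tight set containing $w$, and
- (b) some member of $K$ misses $C$.

After such a swap, a tight set $D\ni y$, restricted to its region, lies inside $C$. This is clear for a pair. For a cycle, (3) in $G-xy$ gives it unless $w,x\in D$. But then $D$ is tight for $G$ and contains $C$, contradicting (a). In particular, $y$ is the new token.

Since $w$ is not strong, some $Z$ satisfies (a). If (b) fails for its gadget, then (a) holds in all other gadgets, by the private colours, and (b) holds in most of them. Perform one such swap, discard its gadget, and update $G$ and $F$. Now (a) and (b) hold for every remaining marked piece.

So for each marked $Z$, one swap within its gadget gives a stuck splitting $G_Z$ with token in $Z$. It has the same $\mathcal K$ and the same non-outer regions as $G$. Try the swap at $a$ in every $G_Z$. If it is admissible in one of them, then $b$ has a $\mathcal K$-anchor. If $a$ has the anchor of Lemma 2.8(i) in all of them, then the union of these anchors is an $F$-anchor.

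In the remaining case the side $Q$ of $a$ is pendant, and all its colours meet one gadget. Take $Z'$ in another gadget that misses a colour of $Q$. The private colour of $Z'$ misses $Q$. So both alternatives of Lemma 2.8(i) fail in $G_{Z'}$, and the swap is admissible there. This proves (∗∗).

**Step 6: the kernel.** Let $U$ be the intersection of the members of $F$. Consider a minimal tight set $X$ that lies in a non-outer region and is entered by all of $F$. If $X$ contained an edge of $G$, uncrossing it with the anchor from (∗∗) would give a smaller such set. So $h_\emptyset(X)=0$. As $I$ is reduced, $X$ is a single node of $U$.

Every block therefore meets $U$. Hence $|U|\ge3$, and all hyperedges containing $U$ are central. The marked pieces avoid $U$, because of the private colours. They give (i), by the sunflower property.

By Lemma 2.9(ii), every $U$-leaf is a piece. Suppose that it lies in a non-outer region and that its stub is not free. An $F$-anchor at its stub shows that it meets all of $F$. An $F$-anchor at the other end of its edge contains a node of $U$, so Lemma 2.8(iii) gives the same conclusion. There are thus at most $\rho$ such leaves, and Lemma 2.10 gives (ii). □

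Given $U$, call a stub *main* if it lies in no small $U$-piece. The edges of a splitting, linked through the $U$-connectors, form paths and cycles. A *supporting path* is one that runs from a $U$-leaf to a main stub.

**Theorem 2.13.** *In a hard reduced instance, either $S$ is thin, or there is a set $U$ with $3\le|U|\le\rho$ such that*

(i) *the main stubs form a thin set;*

(ii) *for every $L$, the number of supporting paths of length at most $L$ in any admissible splitting is bounded in terms of $L$ and $\rho$.*

*Proof.* Observe first that a small $U$-piece and a small $U'$-piece that intersect are equal, provided that both avoid $U\cup U'$.

Choose $N_{\rho+1}=2\rho+2$ and $N_j=N'(N_{j+1},\rho)$. If $S$ is not thin, take an independent set $P_1$ of size $N_1$, and apply Proposition 2.12 with $G_0=\emptyset$.

After the $j$th application, keep in each $P_i$ only the $N_{j+1}$ stubs given by part (i) of the proposition. If the main stubs are not thin, Lemma 2.2(iv) extends the union by a set $P_{j+1}$ of $N_{j+1}$ main stubs. Apply the proposition again, obtaining $U'$. The observation and the kernel property give $U'\subseteq U$. Since $P_{j+1}$ consists of main stubs, $U'\ne U$. So the process stops, and (i) holds.

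By Proposition 2.12(ii) and Lemma 2.9(i), a set of bounded surplus contains boundedly many stubs of $U$-leaves. Hence no large set of such stubs is thin.

Suppose that there are many supporting paths of length at most $L$. We may assume that the kernels of their leaves form a sunflower. Put $N'=N'(2\rho+2,\rho)$, and let $G_0$ consist of a bounded number of these paths, much larger than $N'$. Surpluses in $I$ and $I/G_0$ differ by a bounded amount. So the stubs of the other leaves contain a set of size $N'$ that is independent in $I/G_0$.

Apply Proposition 2.12, obtaining $G$ and $U'$. By the observation, $U'$ is the core of the sunflower. So all but $\rho$ of the leaves on the paths of $G_0$ are $U'$-leaves. Most of these paths survive in $G$, and their leaves lie in many distinct closed regions. By Lemma 2.9(ii), each such path stays in the region of its leaf. Thus many closed regions contain main stubs. This contradicts (i) and Lemma 2.9(i). □

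### 2.5 The algorithm

*Proof of Theorem 2.1.* Assume that a solution exists. We describe polynomially many choices, one of which produces a solution. The algorithm tries them all and checks each result.

Find a maximal admissible splitting $g_1,\dots,g_n$ greedily. If it is not a solution, then for some $j$ the instance $I^\circ=I/\{g_1,\dots,g_{j-1}\}$ is solvable, while $I^\circ/g_j$ is hard. Guess $j$, reduce $I^\circ/g_j$, and guess the set $U$ of Theorem 2.13.

Perform the same contractions in $I^\circ$, except for a set containing both ends of $g_j$. By Lemma 2.2(i) we get an equivalent instance, which we call $I$ from now on. By *leaves* and *connectors* we now mean the small $U$-pieces containing no end of $g_j$. If $S$ was thin, there are none. Their colours share a node $u\in U$, and the remaining, main stubs form a thin set.

By Lemma 2.3 there is a solution $G^*$ all of whose paths have bounded length. By Lemma 2.2(iii), all but four of its edges are admissible together with $g_j$. So $G^*$ has boundedly many supporting paths.

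The *cost* of a set of stubs is the least $h_\emptyset(X)$ over the sets $X$ containing it. Partition the main stubs into a bounded *exceptional set* $E$ and boundedly many *classes* of cost at most $c$, where $c$ is bounded. We shall refine this partition.

**The guessed paths.** Let $J$ consist of the supporting paths of $G^*$ and its paths with an end in $E$. The leaves not covered by $J$ lie on paths of $G^*$ between two leaves. Let $O$ be the union of the pieces on these paths. We move boundedly many more of these paths into $J$ so that

- (a) the leaves in $O$ have a perfect matching into incomparable pairs;
- (b) for each connector $Z\subseteq O$, two other connectors in $O$ have distinct colours missing $Z$.

First move the paths of the at most $6\rho$ leaves that are comparable with more than a third of the leaves in $O$. Next, repeatedly move the path of a connector violating (b). Such a connector dominates all but $\rho$ of the remaining ones, so this happens at most $(\rho+1)^2$ times. If boundedly many leaves remain, move all their paths. Otherwise (a) follows from Dirac's theorem.

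Let $M$ be any matching as in (a). We claim that $J+M$ is admissible. We must show that
$$d(Y)+\min\{|T\cap Y|,|T-Y|\}\ge R(Y)\qquad\text{whenever }u\notin Y.$$
If the witness is outside $O$, this follows from the same inequality for $Y-O$ and the splitting formed by $J$ and the edges of $G^*$ in $O$. If the witness is in a leaf of $O$, its stub is paid for through $M$. Finally, let the witness be in a connector $Z\subseteq O$. Then $R(Y)\le d_H(Y\cap Z)+|T\cap Y\cap Z|$, which handles $|T\cap Y|$. For $|T-Y|$, each of the two connectors in (b) supplies a free stub outside $Y$ or an additional hyperedge entering $Y$.

Let $J'$ be a maximal set of pairs, each within a class, such that $J+M+J'$ is admissible. Each class contains at most $c/2$ of these pairs. In $I'=I/(J+M+J')$ run *local search*: enlarge the splitting as long as this is possible after undoing at most two edges. We show that if no solution is found, then the partition can be refined.

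**Refinement.** Suppose that the search gets stuck. By Lemma 2.6, deleting $K$ from the hypergraph of $I'$ leaves a component $Z$ with exactly one stub $z$. Every member of $K$ meets $W$, so by Lemma 2.9(ii) none lies inside a connector. The two stubs of a free connector therefore lie in one component. Hence $z$ is main, and it belongs to a class $A$. Let $e$ be a colour of $Z$.

Any two free stubs of $A$ lie in a dangerous set of $I'$, and no such set contains a member of $K$. Apply (3) to a dangerous set containing $z$ and another free stub $x\in A$. Either $x$ lies in a tight set entered by $e$, or $x$ is the only stub of its component. By (3) again, the components of the second kind are pairwise comparable, so there are at most $\rho$ of them. Tight sets with the same trace on $e$ have a tight union. So the stubs of the first kind are covered by $2^\rho$ tight sets $Y$.

Suppose that some $Y\cap A$ has more than $c$ free stubs and the same cost as $A$. Let $X$ attain the cost of $A$, and let $h$ be the surplus in $I'$. Inequality (2) is impossible for $X$ and $Y$. The equality of costs gives $h(X\cap Y)\ge h(X)$. So $X\cup Y$ is tight. It contains $z$ and other free stubs, contradicting (3).

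We can therefore replace $A$ by at most $2^\rho$ classes of smaller cost, moving boundedly many stubs to $E$. Then we define $J$, $M$ and $J'$ again. Costs are nonnegative integers, so there are only boundedly many refinements. At the last stage, local search finds a solution.

The algorithm does not need to know $G^*$ or the partition. It guesses $j$, $U$ and the bounded set $J+J'$, computes $M$ with a fixed matching algorithm, and runs local search. □

## 3 Applications

### 3.1 Complete splitting-off in disconnected hypergraphs

**Theorem 3.1.** *Theorem 2.1 remains true if connectivity is replaced by the assumption that no component of $H$ has exactly one stub.*

*Proof.* We may assume that $|S|$ is even, and discard the components without stubs. Call a component *large* if it has at least three stubs. By (3) with $K=\emptyset$, joining two components that each have at least two free stubs is always admissible. If no component is large, this gives a solution.

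*Many large components.* Attach the other components to large ones, and join the results into a path. Each of them keeps a free stub. So a set $X$ meets at most $h(X)+3$ of them: restricting $X$ to the component of its witness saves at least one for every other component met, and costs at most two.

Suppose that this connected instance is hard, and apply Theorem 2.13 after reduction. The nodes of $U$, the covering sets and the uncovered main stubs meet only boundedly many components. Three consecutive components avoiding them have at least three stubs, all in one small $U$-piece. This is absurd. So the instance is solvable, and Theorem 2.1 finds a solution.

*Boundedly many large components.* Contract each component with two stubs to a node. Put $\bar r(a,b)=\min\{R(X):a\in X,\ b\notin X\}$, which does not change $R$. Let $I^-$ be the restriction to the large components, with requirement $\bar r$. Suppressing the contracted nodes turns a solution of $I$ into one of $I^-$.

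Conversely, take a solution of $I^-$. Suppose that new edges $xy$ and $x'y'$, not bridges, lie inside disjoint sets $A$ and $A'$ of degree at most one. Suppose also that no hyperedge of size at least three enters both sets. Then switching to $xx',yy'$ increases $\lambda(x,x')$. It decreases no local edge-connectivity, because each old edge can be rerouted through the cycle of the other. We apply such switches in two situations.

First, suppose that the augmented hypergraph is disconnected or has a new bridge. Delete the new bridges, and take for $A,A'$ two resulting components, each incident with at most one of them. We thus reach a connected solution without new bridges.

Second, let a node $a$ satisfy $\bar r(a,C)=2$ for a contracted node $C$. Then $H$ has hyperedge-disjoint paths from $a$ to two stubs $x,x'$. We want $a$ to be 2-edge-connected to a node subdividing a new edge. If it is not, there are sets $A,A'$ of degree one that avoid $a$ and contain the edges at $x$ and $x'$, respectively. Their entering hyperedges lie on the respective paths. The same holds for $A-A'$ and $A'-A$, so a switch applies.

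When no switch remains, insert the contracted nodes into new edges. Put those in one class of the equivalence $\bar r\ge2$ on the same edge, chosen as above if the class contains a node $a$ of $I^-$. All requirements of the contracted instance are now met. They remain met after expansion. Indeed, each expanded component lies on a cycle, and a node in it that needs two paths to the outside has disjoint paths to its two stubs.

So $I$ and $I^-$ are equivalent, and $I^-$ has a connected solution if it has any. Guess boundedly many edges connecting its components, and apply Theorem 2.1. □

### 3.2 Local edge-connectivity augmentation

Benczúr and Frank [2] showed that some optimal graph lies on the support of any given minimal degree vector. We need a stronger statement.

**Lemma 3.2.** *Let $p=R-d_H$, and let $m:V\to\mathbb Z_+$ be minimal with $m(X)\ge p(X)$ for all $X$. Among the hypergraphs $F$ with $d_F\ge p$, the minimum of $\sum_{e\in F}(|e|-1)$ is attained by one with degree vector $m$.*

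Replacing the hyperedges by trees shows that this minimum is the optimum of Theorem 1.1. It also gives an optimal graph on the support of $m$ whose degrees are at least $m$.

*Proof.* Among the minimizers choose $F$ of minimum total size, and then with degrees closest to $m$. Here call $X$ tight if $d_F(X)=p(X)$.

For $u\in e\in F$ there is a minimal tight set $X$ with $X\cap e=\{u\}$, since $u$ cannot be deleted from $e$. By uncrossing, every tight set that contains $u$ and is entered by $e$ contains $X$. We claim that no $f\in F$ has two nodes in $X$.

If $f\subseteq X$, replace $e$ and $f$ by $(e-u)\cup f$. By the property just noted, no tight set loses degree. This contradicts the choice of $F$.

If $f$ enters $X$, take $b\in f\cap X-u$, and replace $e,f$ by $e-u+b$ and $f-b$. The objective decreases, so some set $Y$ is violated. It cannot have lost only $e$, by the minimality of $X$. So we may assume that $Y\cap f=\{b\}$.

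Suppose that $Y$ also lost $e$. Then $Y\cap e=e-u$ and $d_F(Y)\le p(Y)+1$. Uncrossing $X$ and $Y$ loses two in (1), and at least one in (2). So $X-Y$ is tight, contradicting minimality.

Otherwise $Y$ is tight and meets $e$. Because of $f$, (1) must hold, so $X\cap Y$ is tight. By minimality $u\notin Y$, and then $e$ causes a loss in (1). This proves the claim.

Hence the degrees in $X$ sum to $p(X)\le m(X)$. If $d_F(u)>m(u)$, then some $v\in X$ has $d_F(v)<m(v)$. We could then replace $u$ by $v$ in $e$, contrary to the choice of $F$. So the degrees are at most $m$, and equality follows from the minimality of $m$. □

*Proof of Theorem 1.1.* Compute a minimal $m$ by minimum cuts, and place $m(v)$ stubs at each node $v$. Every stub lies in a tight set, which we may restrict to one component of $H$.

Let $G$ be admissible, and suppose that a component $W$ of $H+G$ has exactly one free stub. Let $X$ be such a tight set for this stub, with witness $a$ and mate $b$. If $b\in W$, then $W-X$ is violated. So $b\notin W$, and $R(X)=1$. Hence $X$ is a component of $H$ with one stub, and $r(a,b)=1$.

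Take first $G=\emptyset$. If such a component exists, then adding $ab$ to $H$ decreases the optimum by exactly one. Indeed, in the hypergraph of Lemma 3.2 the component is attached by a single incidence, and $ab$ can replace it. Repeating this step, we may assume that no component of $H$ has exactly one stub.

Now take a maximal admissible $G$. If it is stuck, then $K\ne\emptyset$ by the above. So $|T|\le\rho$ in every case. As $p_G\le1$, adding a tree on $T$ completes the augmentation. An optimal graph therefore has total degree at most $m(V)+\rho$.

By Lemma 3.2, the degree vector of some optimal graph arises from $m$ by adding at most $\rho$ stubs on its support. We try all these choices with Theorem 3.1, and return the smallest solution. □
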